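\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{rmk}{Remark}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{The Exact Value of Preview for Fixed-Cadence Inverted-Pendulum Walking on Arbitrarily Swaying Rigid Surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guarantees for walking on a moving rigid surface usually assume that the surface motion is known or lies in a prescribed class. This paper determines how much that knowledge is worth. We consider the angular-momentum-based linear inverted pendulum in one vertical plane, with constant height, natural frequency $l$, and fixed step duration $T$. The only constraint is reach, the peak horizontal distance between the center of mass and the support foot. The sway may be any continuous function of time. Let $c_n$ be the least factor such that a controller that sees $n$ steps ahead can stay within reach $c_nR$ whenever a controller that knows the entire future can stay within a given reach $R$. We prove that $c_0=4\cosh^2(lT/2)$ and that $c_n=1+1/(1+(n-1)\gamma)$ for $n\ge1$, where $\gamma=2\sinh(lT/2)\tanh(lT/2)$. The factor $c_0$ is attained without any measurement of the surface. One step of preview gives exactly $2$ at every cadence, and further preview closes the gap only like $1/n$. With simultaneous vertical motion of bounded acceleration that stays short of free fall, we find $c_1$ exactly and $c_n$ up to $O(n^{-2})$. Finally, we prove an explicit reach bound for a full-order planar biped on a swaying surface, assuming no slip, exactly enforced virtual constraints, and a sufficient workspace.
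\end{abstract}

\section{Introduction}
\label{sec:intro}

A legged robot on a ship, train, or aircraft walks on a dynamic rigid surface (DRS), that is, a rigid floor that accelerates in the inertial frame. With point feet, the robot keeps its balance by choosing where to step. Each foot then stays in place for a whole step while the floor carries it along. The best foothold therefore depends on surface motion that has not yet happened.

Gao et al.~\cite{gao2024} extended the angular-momentum-based linear inverted pendulum (ALIP)~\cite{gong2022} to this setting. They called the result the ALIP-DRS model and used it to make a humanoid walk on a swaying treadmill. Their guarantee requires the sway to be known and periodic. Real platform motion is often hard to observe and to predict, and a recent survey lists as open the question of which quantities a walking controller actually needs to know~\cite{survey2026}.

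This paper answers that question for the leg reach of the ALIP-DRS model. Some surface motions cannot be walked on with a given reach, however well they are known. We ask for one controller that handles \emph{all the others}, and we compute exactly how much extra reach it needs as a function of how far it can see ahead.

\subsection{Related work}

\subsubsection{Walking control for accelerating ground}
Stepping controllers based on pendulum models are well established for static ground~\cite{kajita2001,xiong2022,gong2022}. For moving ground, guarantees are available under known periodic sway~\cite{gao2024}, bounded vertical acceleration~\cite{iqbal2024}, and bounded horizontal acceleration~\cite{chen2024}. The most recent methods use ankle torque and adaptation to reject unknown sums of sinusoids~\cite{stewart2024,chang2026}.

Each of these guarantees refers to a class of motions fixed in advance. To our knowledge, none compares a controller with the best walk that exists for the motion that actually occurs.

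\subsubsection{Preview in walking and safety control}
Preview is a standard ingredient of gait generation~\cite{kajita2003}, and sufficient horizons for recursive feasibility are known~\cite{scianca2020}. On static ground, capturability analysis~\cite{koolen2012,zaytsev2015} suggests that planning about two steps ahead gives most of the possible benefit. For linear systems with disturbances in a fixed set, the loss in the safe set decays exponentially with the preview horizon under mild conditions~\cite{liu2023}. Exponential decay also holds for the excess cost of predictive control with quadratic or strongly convex costs~\cite{yu2020,lin2021}. For the reach problem studied here, the decay turns out to be only algebraic.

\subsubsection{Comparison with clairvoyant controllers}
Comparing an online algorithm with a clairvoyant one that has fewer resources is a classical idea~\cite{sleator1985,kalyan2000}. In control, optimal competitive ratios are known for quadratic costs~\cite{goel2021,sabag2022}. Those results rest on Hilbert-space factorizations and do not cover a peak constraint such as reach.

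Our controllers borrow three ideas. These are set-membership estimation~\cite{bertsekas1971}, plans with a common first move and two extreme branches~\cite{chen2024}, and the averaging of staggered plans, which gives a $1+O(1/n)$ ratio for additive costs in~\cite{lin2012}.

\subsection{Contribution}

Throughout, the step duration $T$ and the height of the center of mass (CoM) are fixed, the surface translates without rotating, and friction and torque limits are not modeled. The contributions are:
\begin{itemize}
\item[(a)] The exact reach ratio $c_n$ of the planar ALIP-DRS model under arbitrary continuous sway, for every number $n$ of previewed steps (Theorem~\ref{thm:sway}):
\[
c_0=4\cosh^2\tfrac{lT}{2},\quad
c_n=1+\frac{1}{1+(n-1)\gamma}\ \ (n\ge1).
\]
Here $l$ is the pendulum frequency and $\gamma=2\sinh\frac{lT}{2}\tanh\frac{lT}{2}$. The lower bounds hold for all controllers, including nonlinear and adaptive ones. The optimal law for $n=0$ measures only the CoM position relative to the support foot.
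\item[(b)] An extension to simultaneous sway and heave, with bounded vertical acceleration short of free fall. It gives $c_1$ exactly and $c_n$ up to $O(n^{-2})$ (Theorem~\ref{thm:heave}).
\item[(c)] Two nearly optimal laws that need no bound on the size of the sway and that also apply to two-dimensional sway in any norm (Propositions~\ref{prop:two} and~\ref{prop:avg}).
\item[(d)] An explicit reach bound for a full-order planar biped under unknown, aperiodic sway. It assumes no slip, exactly enforced virtual constraints, and a workspace larger than the bound (Theorem~\ref{thm:full}).
\end{itemize}

Section~\ref{sec:model} sets up the problem. Sections~\ref{sec:blind} and~\ref{sec:preview} construct the controllers without and with preview. Section~\ref{sec:opt} proves the lower bounds and the main theorems. Section~\ref{sec:full} treats the full-order model, and Section~\ref{sec:num} evaluates the formulas. Sections~\ref{sec:disc} and~\ref{sec:concl} discuss and summarize the results.

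\section{ALIP-DRS Model and Problem Formulation}
\label{sec:model}

This section states the model, defines the reach ratio, and describes which sways can be walked on.

\subsection{Hybrid Model}

Let $T_k:=kT$. Step $k=0,1,\dots$ occupies $[T_k,T_{k+1}]$. The \emph{lean} $x$ is the horizontal CoM position relative to the support foot, and the \emph{sway} $\sigma$ is the horizontal position of the DRS. The model is
\begin{equation}
\begin{cases}
\dot x=v-\dot\sigma(t),\quad \dot v=\kappa(t)x, & t\ne T_k;\\
x(T_k^+)=a_k,\quad v(T_k^+)=v(T_k^-). &
\end{cases}
\label{eq:model}
\end{equation}
The control input is the landing offset $a_k$. We write $b_k:=x(T_{k+1}^-)$ and $v_k:=v(T_k)$, so the step length is $b_{k-1}-a_k$.

Under \emph{pure sway}, $\kappa\equiv l^2:=g/H$, where $H$ is the CoM height. Then \eqref{eq:model} is the ALIP-DRS model of~\cite{gao2024}, with $v$ equal to the contact angular momentum divided by $MH$ and $M$ the robot's mass. We call $v$ the velocity. If the DRS also has a vertical motion $z(t)$, a point mass at height $H$ above it obeys \eqref{eq:model} with $\kappa=(g+\ddot z)/H$~\cite{stewart2024}.

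A \emph{DRS motion} is a pair $(\sigma,\kappa)$ with $\sigma$ continuous, $\kappa$ piecewise continuous, and
\begin{equation}
0<l_-^2\le\kappa(t)\le l_+^2
\label{eq:kappa}
\end{equation}
for given constants $l_\pm>0$. Pure sway is the case $l_-=l_+=l$. The first equation of \eqref{eq:model} means that $x+\sigma$ has derivative $v$, so $\sigma$ need not be differentiable.

A \emph{walk} is a solution of \eqref{eq:model} on consecutive steps. Its \emph{reach} is $\|x\|:=\sup|x|$ over those steps. We choose the inertial frame so that $v(0)=0$, and every walk that begins at $t=0$ is understood to start with this velocity. A single step written in local time $s\in[0,T]$ carries no such restriction.

\begin{rmk}[\textbf{Nominal gaits}]
Under pure sway, linearity allows $x$ and $v$ to be read as deviations from any static-ground gait, such as forward walking or lateral stepping with a given width. The reach is then the margin used around that gait. The sagittal and frontal planes decouple, so the results apply to each.
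\end{rmk}

\subsection{Free Walks}

A \emph{free walk} is a walk for $\sigma\equiv0$ with the same $\kappa$. It satisfies $\ddot e=\kappa e$ on each step, and $\dot e$ is continuous across landings. Two walks under the same DRS motion differ by a free walk. A free walk on one step is a \emph{free step}. We use three elementary properties.
\begin{itemize}
\item[(P1)] On a free step, $|e|$ attains its maximum at an endpoint.
\item[(P2)] Suppose that $\ddot f\ge\kappa f$, $f(s_0)\ge0$, and $\dot f(s_0)\ge0$. Then $f\ge\bar f$ and $\dot f\ge\dot{\bar f}$ for $s\ge s_0$, where $\bar f$ solves $\ddot{\bar f}=l_-^2\bar f$ with the same data at $s_0$.
\item[(P3)] On one step there is exactly one walk with given initial and final velocities, and it depends affinely on them.
\end{itemize}
Property (P1) holds because $\kappa>0$. For (P2), the comparison principle for cooperative systems first gives $f\ge0$, hence $\ddot f\ge l_-^2f$, and then applies again. For (P3), note that by (P2) a free step with $\dot e(0)=0$ and $e(0)\ne0$ has $\dot e(T)\ne0$.

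Under pure sway, let $C:=\cosh(lT)$, $S:=\sinh(lT)$, and $\nu:=\coth(lT/2)$. Then
\begin{equation}
\nu S=C+1,\qquad \nu(C-1)=S.
\label{eq:id}
\end{equation}
If the time unit is chosen so that $l=1$, every free step satisfies
\begin{equation}
\begin{aligned}
e(T)&=Ce(0)+S\dot e(0),\\
\dot e(T)&=Se(0)+C\dot e(0),\\
S\dot e(T)&=Ce(T)-e(0).
\end{aligned}
\label{eq:free}
\end{equation}

\subsection{Clairvoyant Reach and Reach Ratio}

The \emph{clairvoyant reach} $R^*$ of a DRS motion is the infimum of $\|x\|$ over all walks on $[0,\infty)$. When it is finite, a diagonal argument on the landing offsets shows that some walk $x^*$ attains it. For fixed $\kappa$, $R^*$ is subadditive and absolutely homogeneous in $\sigma$.

A \emph{law with preview $n$} is any rule that determines each $a_k$ from the DRS motion on $[0,T_{k+n}]$. No linearity, continuity, or bound on memory is required. Every feedback or adaptive controller that uses only past measurements is a law with preview $0$.

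The \emph{reach ratio} $c_n$ is the infimum of all $c$ with the following property. For each $R>0$, there is one law with preview $n$ under which
\begin{equation}
R^*\le R\quad\Longrightarrow\quad\|x\|\le cR
\label{eq:ratio}
\end{equation}
for every DRS motion. By scaling, it is enough to consider $R=1$. A robot with available reach $\ell$ would use the law for $R=\ell/c$.

The next proposition shows that the class in \eqref{eq:ratio} is large. Let $\osc f$ be the supremum, over all steps, of $\max f-\min f$ on a step.

\begin{prop}[\textbf{Walkable sways}]
\label{prop:class}
Consider pure sway, and let
\[
N(\sigma):=\inf_{\sigma_1}\big\{l^{-2}\sup|\ddot\sigma_1|+\osc(\sigma-\sigma_1)\big\},
\]
where $\sigma_1$ is $C^1$ and piecewise $C^2$ with $\dot\sigma_1(0)=0$. Then $R^*\le N(\sigma)\le3R^*$. Moreover, if some walk with variable step durations, all at least $T$, has reach $R$, then $R^*\le5R$.
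\hfill$\diamondsuit$
\end{prop}

{\it Proof:}
On one step, the solution of $-\ddot u+l^2u=l^2f$ with $\dot u(0)=\dot u(T)=0$ is the integral of $f(r)$ against the kernel
\[
l\cosh\big(l\min(s,r)\big)\cosh\big(l(T-\max(s,r))\big)/S.
\]
This kernel is positive and has unit mass, so $\inf f\le u\le\sup f$.

For the sway $\sigma_1$, take $f=\ddot\sigma_1/l^2$, $x=u$, and $v=\dot u+\dot\sigma_1$ on each step. For $\sigma_2:=\sigma-\sigma_1$, take $f=\sigma_2$, $x=u-\sigma_2$, and $v=\dot u$. These are walks with reach at most $l^{-2}\sup|\ddot\sigma_1|$ and $\osc\sigma_2$, respectively. Adding them gives $R^*\le N(\sigma)$.

Conversely, given a walk with reach $R$, let $\sigma_1(t):=\int_0^tv$. Then $|\ddot\sigma_1|\le l^2R$, and $\sigma-\sigma_1+x$ is constant on each step of that walk. Thus $N(\sigma)\le3R$. With variable durations, each $[T_k,T_{k+1}]$ is covered by at most two steps of the walk, so $N(\sigma)\le5R$.
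\hfill$\square$

Up to a constant, a walkable sway is therefore the sum of a part with moderate acceleration and a part with moderate travel per step. Its amplitude, velocity, and acceleration may all be unbounded.

\begin{rmk}[\textbf{Stability does not imply a finite ratio}]
The law of~\cite{gao2024} has preview $1$ and sets each $v_{k+1}$ to a desired value. Take this value to be zero, and let $\sigma=A\cos\Omega t$ with $\Omega=\pi/(2jT)$ for an integer $j\ge1$. During step $j$ the surface travels $A\sin\Omega T$, and $|v|\le l^2T\|x\|$. Hence $A\sin\Omega T\le(2+l^2T^2)\|x\|$. Since $R^*\le A\Omega^2/l^2$, the ratio $\|x\|/R^*$ is unbounded as $j\to\infty$. That law was designed to regulate momentum, and a finite reach ratio calls for a different design.
\end{rmk}

\section{Footstep Control without Preview}
\label{sec:blind}

This section gives two laws for pure sway that use only the measured lean. The time unit is chosen so that $l=1$.

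\subsection{Optimal Law}

Fix $R>0$. Let $U_k$ be the set of final velocities $\dot e(T_k)$ of all free walks $e$ on steps $0,\dots,k-1$ with $\|x-e\|\le R$, and let $U_0:=\{0\}$. Each such $x-e$ is a walk that a clairvoyant robot with reach $R$ could have taken so far. Thus $U_k$ lists the possible velocity differences between the two robots.

If $R^*\le R$, then $U_k$ is a nonempty compact interval. It is determined by $U_{k-1}$ and the lean during step $k-1$, so only two numbers are carried between steps. The law chooses any $a_k$ such that
\begin{equation}
\begin{gathered}
|a_k|\le2CR,\\
|Ca_k+Sw|\le S\nu R,\qquad |Sa_k+Cw|\le C\nu R
\end{gathered}
\label{eq:blind}
\end{equation}
for both endpoints $w$ of $U_k$, and hence for all $w\in U_k$.

\begin{prop}[\textbf{Reach without preview}]
\label{prop:blind}
Consider pure sway with $R^*\le R$. Then \eqref{eq:blind} is solvable at every step, and the resulting walk satisfies $\|x\|\le2(C+1)R$.
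\hfill$\diamondsuit$
\end{prop}

{\it Proof:}
Let $R=1$. We show by induction that all $w_1,w_2\in U_k$ satisfy
\begin{equation}
\begin{gathered}
|w_1|\le(2C-1)\nu,\qquad |w_1-w_2|\le2\nu,\\
|C^2w_1-S^2w_2|\le(C^2+S^2)\nu.
\end{gathered}
\label{eq:inv}
\end{equation}
This is clear for $k=0$. Assume it for $k$.

\emph{Solvability.} The three conditions in \eqref{eq:blind} define intervals $I_0$, $I_1(w)$, and $I_2(w)$ for $a_k$. Finitely many intervals have a common point if they meet pairwise. The pairs are as follows.
\begin{itemize}
\item $I_1(w_1)$ meets $I_1(w_2)$, and $I_2(w_1)$ meets $I_2(w_2)$, by the second bound in \eqref{eq:inv}.
\item $I_2(w_1)$ meets $I_1(w_2)$ exactly when the third bound holds.
\item $I_0$ meets $I_2(w)$ when $|w|\le\nu+2S$. By \eqref{eq:id}, this is the first bound.
\item $I_0$ meets $I_1(w)$ when $|w|\le\nu+2C^2/S$, which is weaker.
\end{itemize}

\emph{Induction step.} Let $w_1',w_2'\in U_{k+1}$, and let $e_1,e_2$ be corresponding free walks, written on step $k$ in local time. Then $\dot e_i(0)=w_i\in U_k$ and $e_i(0)=a_k+\xi_i$ with $|\xi_i|\le1$. By \eqref{eq:free},
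\[
w_1'=(Sa_k+Cw_1)+S\xi_1,
\]
so $|w_1'|\le C\nu+S=(2C-1)\nu$. The difference $f:=e_1-e_2$ has $\|f\|\le2$, and
\[
S(w_1'-w_2')=Cf(T)-(\xi_1-\xi_2).
\]
Hence $|w_1'-w_2'|\le2(C+1)/S=2\nu$. When the last two displays are combined, $\xi_1$ cancels:
\[
\begin{aligned}
C^2w_1'-S^2w_2'&=w_1'+S^2(w_1'-w_2')\\
&=(Sa_k+Cw_1)+S\xi_2+SCf(T).
\end{aligned}
\]
Its absolute value is at most $C\nu+S+2SC=(2C^2-1)\nu=(C^2+S^2)\nu$. This proves \eqref{eq:inv} for $k+1$.

\emph{Reach.} The free walk $e:=x-x^*$ satisfies $\|x-e\|\le1$. On step $k$ it has $\dot e(0)=w\in U_k$ and $e(0)=a_k+\xi$ with $|\xi|\le1$. Therefore $|e(0)|\le2C+1$ and
\[
|e(T)|=|Ca_k+Sw+C\xi|\le S\nu+C=2C+1.
\]
By (P1), $\|x\|\le\|e\|+1\le2C+2$.
\hfill$\square$

\subsection{A Two-Sample Linear Law}

The following law is nearly as good and does not use $R$:
\begin{equation}
a_0=0,\qquad a_{k+1}=a_k/C-b_k.
\label{eq:two}
\end{equation}
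It also applies to the \emph{vector case}, in which $x,v,\sigma\in\mathbb R^2$ and reach is measured in any norm. Property (P1) carries over by applying linear functionals of norm one.

\begin{prop}[\textbf{Reach under the two-sample law}]
\label{prop:two}
For pure sway in the scalar or vector case, the law \eqref{eq:two} gives $\|x\|\le(2C+4)R^*$.
\hfill$\diamondsuit$
\end{prop}

{\it Proof:}
Assume $R^*<\infty$, set all quantities with negative indices to zero, and define
\begin{equation}
d_k:=b_k-Ca_k-Cb_{k-1}+a_{k-1}.
\label{eq:d}
\end{equation}
For a free walk, \eqref{eq:free} gives $b_k-Ca_k=Sv_k=Cb_{k-1}-a_{k-1}$, so $d_k=0$. Hence $d_k$ is the same for all walks under a given sway. In particular, it can be computed from the offsets $a_k^*,b_k^*$ of $x^*$.

Under \eqref{eq:two} we have $b_k=d_k$, so $|b_k-b_k^*|\le(2C+1)R^*$. Next, let $p_k:=a_{k+1}-Ca_k^*+b_k^*$. Then $p_{-1}=0$ and
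\[
p_k=\frac{a_k}{C}+Cb_{k-1}^*-a_{k-1}^*
=\frac{p_{k-1}}{C}+\Big(C-\frac1C\Big)b_{k-1}^*.
\]
By induction, $|p_k|\le(C+1)R^*$. Thus $|a_k|\le(2C+2)R^*$ and $|a_k-a_k^*|\le(2C+3)R^*$. Now (P1) gives $\|x-x^*\|\le(2C+3)R^*$.
\hfill$\square$

\begin{rmk}[\textbf{Station keeping}]
\label{rmk:station}
Drift along the DRS can also be prevented without preview, at a larger ratio. Let $r_k$ be the CoM displacement relative to the DRS at $T_k$, so $r_0=0$ and $r_{k+1}-r_k=b_k-a_k$. Then \eqref{eq:d} reads
\[
r_{k+1}-(C+1)r_k+Cr_{k-1}=d_k+(C-1)(a_k+a_{k-1}).
\]
Set $\mu:=(2C+1)/(2C+2)$, and choose $a_k$ from the measured values of $d$ by
\[
(C-1)a_k=\mu Cd_{k-2}-(\mu C+\tfrac12)d_{k-1}.
\]
Substitution shows that $r_{k+1}=d_k+\mu d_{k-1}$. Since $|d_k|\le2(C+1)R^*$, we get $|r_k|\le(4C+3)R^*$ for all $k$. The offsets $a_k$ and $b_k$ are bounded by fixed multiples of $R^*$, and so is the reach, by (P1) applied to $x-x^*$.
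\end{rmk}

\section{Footstep Control with Preview}
\label{sec:preview}

This section allows both sway and heave. It first proves two one-step estimates and then builds the controllers from them.

\subsection{One-Step Estimates}

Let $s_+\in(0,T)$ be the unique solution of
\[
\sinh(l_+s_+)/l_+=\sinh\big(l_-(T-s_+)\big)/l_-,
\]
and let $\vartheta:=l_-l_+T/(l_-+l_+)$. Define
\begin{equation}
\begin{gathered}
\nu_+:=l_+\coth(l_+s_+),\qquad \nu_-:=l_-\coth\vartheta,\\
\gamma:=2\sinh(l_-T/2)\tanh(l_-T/2).
\end{gathered}
\label{eq:const}
\end{equation}
Under pure sway, $\nu_+=\nu_-=l\nu$.

Two extremal steps explain these constants. Each starts at $-1$, crosses zero once, and solves $\ddot e=\kappa e$ with $\kappa=l_-^2$ before the zero and $\kappa=l_+^2$ after it. The first, $\varphi$, has its zero at $T-s_+$. The second, $\chi$, has its zero at $\vartheta/l_-=T-\vartheta/l_+$. Writing each piece as a hyperbolic sine gives
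\begin{equation}
\begin{gathered}
\varphi(T)=1,\quad\dot\varphi(T)=\nu_+,\quad\dot\varphi(0)^2=\nu_+^2-l_+^2+l_-^2,\\
\dot\chi(0)=\dot\chi(T)=\nu_-.
\end{gathered}
\label{eq:extremal}
\end{equation}
We denote their coefficients by $\kappa_\varphi$ and $\kappa_\chi$. For every $\kappa$ satisfying \eqref{eq:kappa}, we have $\ddot\varphi\ge\kappa\varphi$ and $\ddot\chi\ge\kappa\chi$.

\begin{prop}[\textbf{Attainable and sustainable speeds}]
\label{prop:speed}
Let $\kappa$ satisfy \eqref{eq:kappa} on one step.
\begin{itemize}
\item[(i)] Every free step has $|\dot e(0)|,|\dot e(T)|\le\nu_+\|e\|$.
\item[(ii)] The free step $\psi$ with $\dot\psi(0)=\dot\psi(T)=\nu_-$ has $\|\psi\|\le1$.
\hfill$\diamondsuit$
\end{itemize}
\end{prop}

{\it Proof:}
(i) Suppose that $\|e\|\le1$ and $\dot e(T)>\nu_+$. Then $f:=\varphi-e$ satisfies $\ddot f\ge\kappa f$, $f(T)\ge0$, and $\dot f(T)<0$. Applying (P2) backward in time gives $f(0)>0$, that is, $e(0)<-1$. This is a contradiction. The other cases follow by changing the sign of $e$ or reversing time.

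(ii) If $\psi(0)<-1$, then (P2) applied to $\chi-\psi$ gives $\dot\chi(T)>\dot\psi(T)$. If $\psi(0)\ge0$, then (P2) applied to $\psi$ gives $\dot\psi(T)>\nu_-$. Both are impossible, so $|\psi(0)|\le1$. The same argument for $-\psi(T-s)$ gives $|\psi(T)|\le1$, and (P1) completes the proof.
\hfill$\square$

The next estimate is the source of the constant $\gamma$. It bounds the cost of changing from one walk to another in a single step.

\begin{prop}[\textbf{Cost of a switch}]
\label{prop:switch}
Let $x^A$ and $x^B$ be walks on the same step under the same DRS motion. Let $x$ be the \emph{switch} from $x^A$ to $x^B$, that is, the walk with the initial velocity of $x^A$ and the final velocity of $x^B$. Then, in the scalar or vector case,
\begin{equation}
\|x\|\le\max(\|x^A\|,\|x^B\|)+\|x^B-x^A\|/\gamma.
\label{eq:switch}
\end{equation}
\hfill$\diamondsuit$
\end{prop}

{\it Proof:}
The vector case follows from the scalar one by applying linear functionals of norm one.

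The free steps $f_A:=x-x^A$ and $f_B:=x-x^B$ satisfy $\dot f_A(0)=0$ and $\dot f_B(T)=0$. By (P2), each is identically zero or has a constant sign. If $f_Af_B\le0$, then $x$ lies between $x^A$ and $x^B$, and \eqref{eq:switch} holds. Otherwise we may assume that both are positive. Then $f_A$ is strictly increasing and $f_B$ is strictly decreasing.

Let $h$ be the maximum of $\min(f_A,f_B)$, attained at $s$. Since $\|x\|\le\max(\|x^A\|,\|x^B\|)+h$, it suffices to prove that $f:=f_A-f_B=x^B-x^A$ has $\|f\|\ge\gamma h$.

Time reversal exchanges the roles of $f_A$ and $f_B$, so assume $s\le T/2$. Then $f(s)\ge0$, because otherwise a slightly larger $s$ would increase the minimum. The quotient $\rho:=\dot f_A/f_A$ solves $\dot\rho=\kappa-\rho^2$ with $\rho(0)=0$, so $\rho(s)\ge l_-\tanh(l_-s)$. In the same way, $-\dot f_B(s)/f_B(s)\ge l_-\tanh(l_-(T-s))$. Therefore
\[
\begin{aligned}
\dot f(s)&\ge hl_-\big[\tanh(l_-s)+\tanh(l_-(T-s))\big]\\
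&=\frac{hl_-\sinh(l_-T)}{\cosh(l_-s)\cosh(l_-(T-s))}.
\end{aligned}
\]
By (P2), $f(T)\ge\dot f(s)\sinh(l_-(T-s))/l_-$, so
\[
f(T)\ge h\,\frac{\sinh(l_-T)\tanh(l_-(T-s))}{\cosh(l_-s)}.
\]
The fraction decreases in $s$ and equals $\gamma$ at $s=T/2$. Hence $f(T)\ge\gamma h$.
\hfill$\square$

\subsection{Two-Branch Law}

Fix $R>0$ and $n\ge1$, and set
\begin{equation}
\delta:=\frac{1}{\nu_-/\nu_++(n-1)\gamma}.
\label{eq:delta}
\end{equation}
Call a walk \emph{admissible} if its reach is at most $(1+\delta)R$. The law uses three kinds of sets, all of which are intervals by convexity.
\begin{itemize}
\item $W_j$ is the set of final velocities of walks on steps $0,\dots,j-1$ with reach at most $R$, and $W_0:=\{0\}$. It can be updated one step at a time. It is nonempty and compact if $R^*\le R$.
\item $K_k^j(w)$, for $k\le j$, is the set of initial velocities of admissible walks on steps $k,\dots,j-1$ whose final velocity is within $\delta\nu_-R$ of $w$. For $k=j$, it is the set of velocities within that distance of $w$.
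\item $G_k$ is the set of final velocities of admissible walks on step $k$ that start with the robot's actual velocity $v_k$.
\end{itemize}
At $T_k$, the robot computes $W_{k+n}=:[w^-,w^+]$ and chooses $a_k$ so that
\begin{equation}
v_{k+1}\in G_k\cap K_{k+1}^{k+n}(w^-)\cap K_{k+1}^{k+n}(w^+).
\label{eq:law}
\end{equation}
By (P3), this is a law with preview $n$. It is a convex feasibility problem for two plans that share their first step. Any point of the intersection may be used, for example the one closest to the proposal of a nominal controller.

\begin{prop}[\textbf{Reach with preview}]
\label{prop:preview}
For every DRS motion with $R^*\le R$, the intersection in \eqref{eq:law} is nonempty at every step. Hence $\|x\|\le(1+\delta)R$.
\hfill$\diamondsuit$
\end{prop}

{\it Rationale of proof:}
A robot whose velocity is within $\delta\nu_-R$ of that of a clairvoyant walk can follow that walk forever. From halfway between two clairvoyant walks, $n-1$ small switches bring the robot this close to either one. It therefore never has to commit to a future that it cannot see.

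{\it Proof:}
We show by induction that
\begin{equation}
v_k\in K_k^{k+n-1}(w)\quad\text{for all }w\in W_{k+n-1}.
\label{eq:inv2}
\end{equation}
For $k=0$, the walks that define $W_{n-1}$ prove this. Assume \eqref{eq:inv2} and put $j:=k+n$. Let $x^\pm$ be walks on steps $0,\dots,j-1$ with reach at most $R$ and final velocities $w^\pm$. We show that the three intervals in \eqref{eq:law} meet pairwise.

The velocity $w$ of $x^+$ at $T_{j-1}$ lies in $W_{j-1}$. By \eqref{eq:inv2}, an admissible walk leads from $v_k$ at $T_k$ to a velocity $w+\lambda\nu_-$ at $T_{j-1}$, where $|\lambda|\le\delta R$. (For $n=1$ this walk has no steps.) Append $x^++\lambda\psi$ on step $j-1$, with $\psi$ from Proposition~\ref{prop:speed}(ii). The result is admissible and ends at $w^++\lambda\nu_-$. Its velocity at $T_{k+1}$ therefore lies in $G_k\cap K_{k+1}^j(w^+)$. The same argument applies to $w^-$.

For $\theta\in[-1,1]$, the walk $x^\theta:=\frac{1+\theta}{2}x^++\frac{1-\theta}{2}x^-$ has reach at most $R$. Let $\theta_i:=i\gamma\delta$. By \eqref{eq:delta}, $\theta_{n-1}=1-\delta\nu_-/\nu_+$. On step $k+i$, for $i=1,\dots,n-1$, use the switch from $x^{\theta_{i-1}}$ to $x^{\theta_i}$. These two walks differ by at most $\gamma\delta R$, so the switch is admissible by Proposition~\ref{prop:switch}. Proposition~\ref{prop:speed}(i) gives $w^+-w^-\le2\nu_+R$. The final velocity thus differs from $w^+$ by
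\[
(1-\theta_{n-1})(w^+-w^-)/2\le\delta\nu_-R.
\]
Hence the velocity of $x^0$ at $T_{k+1}$ lies in $K_{k+1}^j(w^+)$. Using $-\theta_i$ in place of $\theta_i$ shows that it also lies in $K_{k+1}^j(w^-)$.

The three intervals therefore have a common point. For any such point $v_{k+1}$, convex combinations of the two plans give $v_{k+1}\in K_{k+1}^j(w)$ for all $w\in W_j$. This is \eqref{eq:inv2} for $k+1$.
\hfill$\square$

\subsection{An Averaging Law}

For $n\ge2$, a simpler law in the spirit of~\cite{lin2012} does not use $R$. For each $i\ge1$, choose a walk $x^{(i)}$ of least reach on steps $\max(0,i-n),\dots,i-1$. This choice uses the DRS motion on those steps and ignores the robot's actual state. Then select $a_k$ so that
\begin{equation}
v_{k+1}=\frac1{n-1}\sum_{i=k+2}^{k+n}v^{(i)}(T_{k+1}).
\label{eq:avg}
\end{equation}

\begin{prop}[\textbf{Reach under the averaging law}]
\label{prop:avg}
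The law \eqref{eq:avg} has preview $n$. For every DRS motion, in the scalar or vector case, it gives $\|x\|\le\big(1+\frac{2}{(n-1)\gamma}\big)R^*$.
\hfill$\diamondsuit$
\end{prop}

{\it Proof:}
Each $x^{(i)}$ has reach at most $R^*$ and depends on the motion only up to $T_i$. Equation \eqref{eq:avg} also holds for $k=-1$, where both sides vanish. The walks $x^{(k+1)},\dots,x^{(k+n)}$ all cover step $k$. By (P3), the robot's walk on that step is the average of $n-1$ walks: $x^{(k+2)},\dots,x^{(k+n-1)}$, and the switch from $x^{(k+1)}$ to $x^{(k+n)}$. By Proposition~\ref{prop:switch}, this switch has reach at most $(1+2/\gamma)R^*$.
\hfill$\square$

\section{Optimality Analysis}
\label{sec:opt}

This section proves lower bounds that hold for every law and combines them with the preceding constructions.

\subsection{Construction of Difficult Surface Motions}

We prescribe the clairvoyant's lean and derive the sway from it. Given $\kappa$ and a function $\hat x$ that is continuous on each closed step, set $\hat v(t):=\int_0^t\kappa\hat x$, $\sigma(0):=0$, and, on step $k$,
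\begin{equation}
\sigma(t):=\sigma(T_k)+\int_{T_k}^t\hat v-\hat x(t)+\hat x(T_k^+).
\label{eq:realize}
\end{equation}
Then $\sigma$ is continuous and $\hat x$ is a walk under it, so $R^*\le\|\hat x\|$. Adding a free walk to $\hat x$ on $[0,T_j]$ leaves $\sigma$ unchanged on that interval. Two different clairvoyant walks can thus lie behind the same observed sway.

Fast vibration forces the robot to stay near a prescribed walk.

\begin{prop}[\textbf{Vibration with a given envelope}]
\label{prop:vib}
Fix $\kappa$ on one step, $c\ge1$, $\epsilon>0$, and a continuous $E:[0,T]\to[0,1]$. There is a continuous $m$ with $|m|\le E$ such that every free step $e$ with $\|m+e\|\le c$ satisfies $|e|\le c-E+\epsilon$.
\hfill$\diamondsuit$
\end{prop}

{\it Proof:}
Let $m(s):=E(s)\sin\Omega s$. Every such $e$ has $\|e\|\le c+1$, and hence a Lipschitz constant that does not depend on $\Omega$. We have $e\le c-E$ where $\sin\Omega s=1$, and $-e\le c-E$ where $\sin\Omega s=-1$. For large $\Omega$, every $s$ is within $2\pi/\Omega$ of points of both kinds. Uniform continuity of $E$ finishes the proof.
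\hfill$\square$

\subsection{Lower Bounds}

\begin{prop}[\textbf{Limits of all laws}]
\label{prop:lower}
\mbox{}
\begin{itemize}
\item[(i)] Under pure sway, $c_0\ge2(C+1)$.
\item[(ii)] For $n\ge1$, $c_n\ge1+1/(1+(n-1)\gamma)$.
\item[(iii)] $c_1\ge1+\nu_+/\nu_-$.
\hfill$\diamondsuit$
\end{itemize}
\end{prop}

{\it Proof:}
Suppose that a law satisfies \eqref{eq:ratio} with $R=1$ and some $c\ge1$. Fix $\epsilon>0$ and put $\delta':=c-1+\epsilon$. In each part we define two leans $x^\pm$ with $\|x^\pm\|\le1$ and run the law under the corresponding sways $\sigma^\pm$ from \eqref{eq:realize}.

For (i) and (ii), take $\kappa\equiv l_-^2$, choose the time unit so that $l_-=1$, and use the notation for pure sway. Then $\psi(s)=\sinh(s-T/2)/\sinh(T/2)$. Fix $\lambda\in(0,1)$. A free step with equal end velocities $w\in[0,\lambda\nu]$ is $(w/\nu)\psi$, which has reach at most $\lambda$. By (P3), its final velocity can be raised by any sufficiently small amount, independent of $w$, while the reach stays at most $1$. Hence there is a free walk $\Delta$ on some $[0,T_{k_0}]$, with $k_0\ge1$, that has $\|\Delta\|\le1$ and $\dot\Delta(T_{k_0})=\lambda\nu$. Set $x^\pm:=\pm\Delta$ on this interval, so both sways vanish there.

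(i) On step $k_0$, let $x^\pm$ go linearly from $\pm1$ to $\mp1$, and let it be zero afterward. The robot has the same velocity $q:=v_{k_0}$ in both runs. Applying \eqref{eq:free} to $x-x^\pm$ on step $k_0$ and using \eqref{eq:id} gives
\begin{equation}
b_{k_0}-Ca_{k_0}=Sq\mp(1+\lambda)(C+1).
\label{eq:lurch}
\end{equation}
Without preview, $a_{k_0}$ is also the same in both runs. In one of them, therefore, $|b_{k_0}|\ge(1+\lambda)(C+1)$. Let $\lambda\to1$.

(ii) Put $k_1:=k_0+n-1$. On steps $k_0,\dots,k_1-1$, let $x^\pm:=m\pm\lambda\psi$, where $m$ is the vibration of Proposition~\ref{prop:vib} with envelope $1-|\psi|$. On step $k_1$, let $x^\pm$ be the vibration with envelope $1$, and let it be zero afterward.

The two sways agree on $[0,T_{k_1}]$. Thus $a_0,\dots,a_{k_0-1}$ agree in the two runs, and so does $q:=v_{k_0}$. Assume $q\le0$ and consider the run under $\sigma^+$. The case $q\ge0$ is the same with $\sigma^-$ and opposite signs.

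Extend $m$ by zero before $T_{k_0}$. Then $e:=x-m$ is a free walk on $[0,T_{k_1}]$ with $\dot e(T_{k_0})=q$. On each of the $n-1$ steps after $T_{k_0}$, Proposition~\ref{prop:vib} gives $|e(T/2)|\le\delta'$, because $\psi(T/2)=0$. Over such a step, $\dot e$ increases by
\[
2\sinh(T/2)\,e(T/2)\le\gamma\nu\delta'.
\]
Hence $\dot e(T_{k_1})\le(n-1)\gamma\nu\delta'$. On step $k_1$, the free step $x^+-x$ has initial velocity $\lambda\nu-\dot e(T_{k_1})$ and, by Proposition~\ref{prop:vib}, reach at most $\delta'$. Proposition~\ref{prop:speed}(i) for pure sway now yields
\[
\lambda\nu-(n-1)\gamma\nu\delta'\le\nu\delta'.
\]
Let $\lambda\to1$ and $\epsilon\to0$.

(iii) If $l_-=l_+$, this is (ii). Otherwise, \eqref{eq:extremal} gives $\rho:=\dot\varphi(T)/\dot\varphi(0)>1$. Use $\kappa_\varphi$ on steps $0,\dots,k_0-1$. Let $\Delta:=\rho^{k+1-k_0}\varphi$ on step $k$ for $1\le k<k_0$. On step $0$, let $\Delta$ be the free step from velocity $0$ to $\rho^{1-k_0}\nu_+$. For large $k_0$, this is a free walk with $\|\Delta\|\le1$ and final velocity $\nu_+$. Set $x^\pm:=\pm\Delta$ up to $T_{k_0}$. On every later step, use $\kappa_\chi$ and let $x^\pm$ be the vibration with envelope $1$.

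With preview $1$, the velocity $v_{k_0}$ is the same in both runs. As before, assume $v_{k_0}\le0$ and use $\sigma^+$. The free walk $e:=x^+-x$ has $\dot e(T_{k_0})\ge\nu_+$, and $|e|\le\delta'$ from then on. On each later step, $e-\delta'\chi$ is a free step with a nonnegative initial value. If $\nu_+>\delta'\nu_-$, then (P2) and \eqref{eq:extremal} show that the positive number $\dot e(T_k)-\delta'\nu_-$ grows by a factor of at least $\cosh(l_-T)$ per step. This contradicts Proposition~\ref{prop:speed}(i). Hence $\delta'\ge\nu_+/\nu_-$, and we let $\epsilon\to0$.
\hfill$\square$

\subsection{Main Theorems}

\begin{thm}[\textbf{Exact value of preview under arbitrary sway}]
\label{thm:sway}
Consider the scalar model \eqref{eq:model} with $\kappa\equiv l^2$, any fixed step duration $T>0$, and arbitrary continuous sway. The reach ratios are
\begin{equation}
c_0=4\cosh^2\frac{lT}{2}
\end{equation}
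and, for every $n\ge1$,
\begin{equation}
c_n=1+\frac{1}{1+2(n-1)\sinh\frac{lT}{2}\tanh\frac{lT}{2}}.
\label{eq:main}
\end{equation}
They are attained by the laws \eqref{eq:blind} and \eqref{eq:law}, respectively.
\hfill$\diamondsuit$
\end{thm}

{\it Proof:}
For $n=0$, combine Propositions~\ref{prop:blind} and~\ref{prop:lower}(i) with the identity $2(C+1)=4\cosh^2(lT/2)$. For $n\ge1$, we have $\nu_-=\nu_+$, so the bounds of Propositions~\ref{prop:preview} and~\ref{prop:lower}(ii) coincide.
\hfill$\square$

\begin{thm}[\textbf{Value of preview under sway and heave}]
\label{thm:heave}
Consider the scalar model \eqref{eq:model} with fixed step duration, arbitrary continuous sway, and arbitrary piecewise continuous $\kappa$ satisfying \eqref{eq:kappa}. Let the preview cover both $\sigma$ and $\kappa$. With the constants in \eqref{eq:const}, $c_1=1+\nu_+/\nu_-$, and for every $n\ge1$,
\begin{equation}
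\frac{\nu_-}{\nu_+}+(n-1)\gamma\ \le\ \frac1{c_n-1}\ \le\ 1+(n-1)\gamma.
\end{equation}
In particular, $c_n=1+1/(\gamma n)+O(n^{-2})$ as $n\to\infty$.
\hfill$\diamondsuit$
\end{thm}

{\it Proof:}
Combine Proposition~\ref{prop:preview} with Proposition~\ref{prop:lower}(ii) and (iii).
\hfill$\square$

\begin{rmk}[\textbf{Smoothness and periodicity do not help}]
Theorem~\ref{thm:sway} is unchanged if the sway is required to be smooth and periodic, with a period that is an unknown multiple of $T$. Parts (i) and (ii) of Proposition~\ref{prop:lower} use only finitely many steps, and they use the law only through the agreement of its first offsets in the two runs.

After those steps, let $x^\pm$ be a small constant for enough steps to bring its velocity to zero. Reflect the whole motion in time and repeat. This makes $\sigma^\pm$ periodic and zero on $[-T,T]$. Convolution with a smooth kernel supported in a short interval $[0,\tau]$ then preserves the initial agreement of the two sways. By Proposition~\ref{prop:class}, it changes $R^*$ by $o(1)$ as $\tau\to0$, which a rescaling absorbs. The offsets that a law chooses for the smoothed sways give reach at most $c+o(1)$ under the original ones on the steps in question. The same lower bounds follow.
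\end{rmk}

\section{Reach Analysis for Full-Order Model}
\label{sec:full}

This section transfers Proposition~\ref{prop:two} to a planar multibody biped with point feet on a level, horizontally swaying DRS. Two facts make this possible. The limbs' angular momentum enters the dynamics exactly like an additional sway. Also, the foothold in \eqref{eq:two} depends only on positions, so it can be built into a virtual constraint~\cite{westervelt2007}.

\subsection{Robot and Virtual Constraints}

Let $\mathbf q$ be the robot's configuration modulo translation. Its angular momentum about the CoM has the form $MH\,\mathbf A(\mathbf q)\dot{\mathbf q}$ with $\mathbf A$ smooth. We make the following assumptions.
\begin{itemize}
\item[(A1)] The support foot neither slips nor lifts, and it transmits no moment. Support changes instantaneously, and the only external impulse acts at the landing foot.
\item[(A2)] On step $k$, the joints exactly enforce $\mathbf q=\boldsymbol\Phi(s,x;a_k,b_{k-1})$, where $s=t-T_k$ and $\boldsymbol\Phi$ is $C^2$ on $[0,T]\times[-\ell,\ell]^3$. Joint impulses are allowed at landings.
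\item[(A3)] The posture $\boldsymbol\Phi$ puts the CoM at $(x,H)$ relative to the support foot. The swing foot is above the surface for $0<s<T$. At $s=T$ it is on the surface, with the CoM at $(a_k/C-x,H)$ relative to it. When this offset lies in $[-\ell,\ell]$, the final posture equals the initial posture of the next step after relabeling the legs.
\end{itemize}
Define $\alpha:=\mathbf A(\boldsymbol\Phi)\,\partial_x\boldsymbol\Phi$, $\beta:=\mathbf A(\boldsymbol\Phi)\,\partial_s\boldsymbol\Phi$, and $F(s,x):=\int_0^x\alpha(s,\xi)\,d\xi$, with the parameters $a_k,b_{k-1}$ suppressed. Let
\begin{equation}
\varepsilon:=2\max|F|+T\max|\beta-\partial_sF|,
\end{equation}
where the maxima are over the domain of $\boldsymbol\Phi$. This length depends on the robot and its posture map, and not on the surface motion.

\subsection{Closed-Loop Guarantee}

\begin{thm}[\textbf{Reach of the full-order biped}]
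\label{thm:full}
Assume (A1)--(A3) and $1+\alpha>0$. Start with $a_0=b_{-1}=0$ and zero contact angular momentum. Let $\sigma$ be any $C^2$ sway whose clairvoyant reach $R^*$ in the pendulum model satisfies
\[
B:=(2C+4)(R^*+\varepsilon)<\ell.
\]
Then the robot's motion exists for all time, every step lasts $T$, and $|x(t)|\le B$ for all $t$.
\hfill$\diamondsuit$
\end{thm}

{\it Proof:}
Let $MHv$ be the angular momentum about the support foot, and let $\zeta(t):=\int_0^t\mathbf A\dot{\mathbf q}$. Since the CoM height is constant, $v=\dot x+\dot\sigma+\dot\zeta$. The CoM and the support foot both move horizontally, so the moment balance about the foot is $\dot v=l^2x$.

At a landing, the CoM velocity is parallel to the line between the feet. The angular momenta about the two feet are therefore equal. Neither the contact impulse nor the joint impulses change the angular momentum about the landing foot, so $v$ is continuous. Thus $(x,v)$ obeys \eqref{eq:model} exactly with the sway $\sigma+\zeta$, and (A3) makes its offsets obey \eqref{eq:two}.

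Because $\dot\zeta=\alpha\dot x+\beta$, the closed-loop equations are
\[
(1+\alpha)\dot x=v-\dot\sigma-\beta,\qquad\dot v=l^2x.
\]
They are locally well posed while $|x|<\ell$. Moreover, $\dot\zeta=\frac{d}{dt}F+\beta-\partial_sF$, so $\zeta$ varies by at most $\varepsilon$ within a step.

Take any time $t$ up to which the motion exists in the domain of $\boldsymbol\Phi$, and extend $\zeta$ as a constant beyond $t$. By subadditivity and Proposition~\ref{prop:class}, the sway $\sigma+\zeta$ has clairvoyant reach at most $R^*+\varepsilon$. The law \eqref{eq:two} is causal, so Proposition~\ref{prop:two} gives $|x|\le B$ on $[0,t]$. If $t$ is a landing time, the same bound holds for the next offset. Hence $x$ stays in a compact subset of $(-\ell,\ell)$, and $v$ is bounded on bounded time intervals. The solution therefore continues for all time.
\hfill$\square$

\section{Numerical Evaluation}
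\label{sec:num}

This section evaluates the formulas for the height $H=0.9$~m used for the Digit humanoid in~\cite{gao2024}, where $T=0.4$~s. The values in Table~\ref{tab:values} come from Theorem~\ref{thm:sway} and involve no simulation.

\begin{table}[t]
\centering
\caption{Reach ratio $c_n$ under pure sway for $H=0.9$ m}
\label{tab:values}
\begin{tabular}{c|ccccccc}
\hline\hline
$n$ & 0 & 1 & 2 & 3 & 5 & 10 & 20\\
\hline
$T=0.4$ s & 6.01 & 2 & 1.55 & 1.38 & 1.23 & 1.12 & 1.06\\
$T=0.2$ s & 4.45 & 2 & 1.82 & 1.70 & 1.54 & 1.34 & 1.20\\
\hline
\end{tabular}
\end{table}

At $T=0.4$~s, the first previewed step cuts the required reach by a factor of three. Coming within $10\%$ of the clairvoyant reach takes $12$ steps, or $4.8$~s, although the pendulum's time constant is only $0.3$~s. The two-sample law has a ratio of at most $8.02$. With heave accelerations up to $g/2$ in magnitude, Theorem~\ref{thm:heave} gives $c_1\approx2.41$ and $1.20<c_{10}<1.23$.

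\section{Discussion}
\label{sec:disc}

Under pure sway, knowledge of the surface is worth a bounded factor in reach. A robot that measures only its own lean can handle every sway that a clairvoyant robot with $1/c_0$ of its reach can handle. Perfect sensing of the past and present surface motion cannot improve this worst-case factor. Only information about the future can.

Faster stepping does not replace that information. As $T\to0$, $c_0$ tends to $4$ and $c_1$ stays at $2$. Since $\gamma\sim l^2T^2/2$, the preview time needed for a ratio $1+\epsilon<2$ grows like $2(1/\epsilon-1)/(l^2T)$. The reason is that a faster clairvoyant can build up a larger velocity before a disturbance arrives.

The ratios are worst-case values. For $n=0$ and $n=1$ under pure sway, one lurch after a quiet period already forces them, as \eqref{eq:lurch} shows. For $n\ge2$, the lower bound uses large vibrations that are faster than the cadence. The upper bounds hold for slow ship motion as well, but the best ratios for band-limited sway may be smaller and are not determined here.

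The optimal laws bound the reach but do not regulate position on the DRS. Remark~\ref{rmk:station} does so at a ratio that we have not optimized. With heave, we do not treat $n=0$, and for $n\ge2$ a gap of order $n^{-2}$ remains. The preview is assumed exact, and surface rotation is excluded. Theorem~\ref{thm:full} assumes ideal joint control and contact, and it makes no optimality claim for the full-order robot. The laws have not been tested on hardware.

\section{Conclusion}
\label{sec:concl}

This paper has determined the exact reach ratio between a fixed-cadence planar ALIP-DRS walker with $n$ steps of preview and a clairvoyant one, over all continuous sways. The ratio is $4\cosh^2(lT/2)$ without preview and $2$ with one step, and it approaches $1$ at the rate $1/n$. Explicit laws attain these values. With bounded heave short of free fall, the one-step ratio and the leading term of the decay are also exact. Under ideal contact and joint control and with enough workspace, a linear law that uses two position samples per step gives a reach guarantee of the same form for a full-order planar biped.

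\begin{thebibliography}{99}

\bibitem{gao2024}
Y.~Gao, V.~Paredes, Y.~Gong, Z.~He, A.~Hereid, and Y.~Gu, ``Time-varying foot-placement control for underactuated humanoid walking on swaying rigid surfaces,'' arXiv:2409.08371, 2024.

\bibitem{gong2022}
Y.~Gong and J.~W. Grizzle, ``Zero dynamics, pendulum models, and angular momentum in feedback control of bipedal locomotion,'' {\em ASME J. Dyn. Syst. Meas. Contr.}, vol.~144, no.~12, p.~121006, 2022.

\bibitem{survey2026}
I-C.~Chang, X.~Huang, T.-Y.~Lin, S.~Teng, W.~Li, M.~Ghaffari, J.~Yi, and Y.~Gu, ``A survey of legged robotics in non-inertial environments: Past, present, and future,'' arXiv:2604.20990, 2026.

\bibitem{kajita2001}
S.~Kajita, F.~Kanehiro, K.~Kaneko, K.~Yokoi, and H.~Hirukawa, ``The 3D linear inverted pendulum mode: A simple modeling for a biped walking pattern generation,'' in {\em Proc. IEEE/RSJ Int. Conf. Intel. Rob. Syst.}, pp.~239--246, 2001.

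\bibitem{xiong2022}
X.~Xiong and A.~Ames, ``3-D underactuated bipedal walking via H-LIP based gait synthesis and stepping stabilization,'' {\em IEEE Trans. Rob.}, vol.~38, no.~4, pp.~2405--2425, 2022.

\bibitem{iqbal2024}
A.~Iqbal, S.~Veer, C.~Niezrecki, and Y.~Gu, ``HT-LIP model based robust control of quadrupedal robot locomotion under unknown vertical ground motion,'' arXiv preprint, 2024.

\bibitem{chen2024}
K.~Chen, X.~Huang, X.~Chen, and J.~Yi, ``Contingency model predictive control for bipedal locomotion on moving surfaces with a linear inverted pendulum model,'' in {\em Proc. Amer. Contr. Conf.}, 2024.

\bibitem{stewart2024}
J.~Stewart, I-C.~Chang, Y.~Gu, and P.~A. Ioannou, ``Adaptive ankle torque control for bipedal humanoid walking on surfaces with unknown horizontal and vertical motion,'' arXiv:2410.11799, 2024.

\bibitem{chang2026}
I-C.~Chang, J.~Stewart, P.~A. Ioannou, and Y.~Gu, ``Adaptive rejection of unknown hybrid sinusoidal disturbances with application to humanoid walking under unknown ground motion,'' arXiv:2610.23879, 2026.

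\bibitem{kajita2003}
S.~Kajita {\em et al.}, ``Biped walking pattern generation by using preview control of zero-moment point,'' in {\em Proc. IEEE Int. Conf. Rob. Autom.}, pp.~1620--1626, 2003.

\bibitem{scianca2020}
N.~Scianca, D.~De~Simone, L.~Lanari, and G.~Oriolo, ``MPC for humanoid gait generation: Stability and feasibility,'' {\em IEEE Trans. Rob.}, vol.~36, no.~4, pp.~1171--1188, 2020.

\bibitem{koolen2012}
T.~Koolen, T.~de~Boer, J.~Rebula, A.~Goswami, and J.~Pratt, ``Capturability-based analysis and control of legged locomotion, Part 1,'' {\em Int. J. Rob. Res.}, vol.~31, no.~9, pp.~1094--1113, 2012.

\bibitem{zaytsev2015}
P.~Zaytsev, S.~J. Hasaneini, and A.~Ruina, ``Two steps is enough: No need to plan far ahead for walking balance,'' in {\em Proc. IEEE Int. Conf. Rob. Autom.}, 2015.

\bibitem{liu2023}
Z.~Liu and N.~Ozay, ``Quantifying the value of preview information for safety control,'' arXiv:2303.10660, 2023.

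\bibitem{yu2020}
C.~Yu, G.~Shi, S.-J. Chung, Y.~Yue, and A.~Wierman, ``The power of predictions in online control,'' in {\em Adv. Neural Inf. Process. Syst.}, 2020.

\bibitem{lin2021}
Y.~Lin, Y.~Hu, G.~Shi, H.~Sun, G.~Qu, and A.~Wierman, ``Perturbation-based regret analysis of predictive control in linear time varying systems,'' in {\em Adv. Neural Inf. Process. Syst.}, 2021.

\bibitem{sleator1985}
D.~D. Sleator and R.~E. Tarjan, ``Amortized efficiency of list update and paging rules,'' {\em Commun. ACM}, vol.~28, no.~2, pp.~202--208, 1985.

\bibitem{kalyan2000}
B.~Kalyanasundaram and K.~Pruhs, ``Speed is as powerful as clairvoyance,'' {\em J. ACM}, vol.~47, no.~4, pp.~617--643, 2000.

\bibitem{goel2021}
G.~Goel and B.~Hassibi, ``Competitive control,'' arXiv:2107.13657, 2021.

\bibitem{sabag2022}
O.~Sabag, S.~Lale, and B.~Hassibi, ``Optimal competitive-ratio control,'' arXiv:2206.01782, 2022.

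\bibitem{bertsekas1971}
D.~P. Bertsekas and I.~B. Rhodes, ``Recursive state estimation for a set-membership description of uncertainty,'' {\em IEEE Trans. Autom. Contr.}, vol.~16, no.~2, pp.~117--128, 1971.

\bibitem{lin2012}
M.~Lin, Z.~Liu, A.~Wierman, and L.~L.~H. Andrew, ``Online algorithms for geographical load balancing,'' in {\em Proc. Int. Green Computing Conf.}, 2012.

\bibitem{westervelt2007}
E.~R. Westervelt, J.~W. Grizzle, C.~Chevallereau, J.~H. Choi, and B.~Morris, {\em Feedback Control of Dynamic Bipedal Robot Locomotion}. CRC Press, 2007.

\end{thebibliography}

\end{document}
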